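\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\vS}{v({\rm SDP})}
\newcommand{\vE}{v({\rm ECQP})}
\newenvironment{prf}{\par\noindent{\bf Proof.}}{\hfill$\Box$\par\medskip}

\begin{document}
\begin{frontmatter}
\title{Tight Semidefinite Approximation Bounds for Nonconvex Quadratic Optimization with Non-concentric Ellipsoid Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the semidefinite relaxation for minimizing a nonconvex quadratic function over $m$ ellipsoids. Hsia, Wang and Xu proved the ratio $(1-\gamma)^2/(\sqrt{\widetilde r}+\gamma)^2$, where $\widetilde r=O(\sqrt m)$ and $\gamma$ is the largest offset of the origin from the center of an ellipsoid. We give a deterministic rounding whose ratio is strictly better for every $m\ge2$, is exactly tight for $m=2$, and has the optimal constant as $m\to\infty$. We then determine the worst-case ratio, up to an absolute constant, for every sequence of offsets. When the error is measured against the range of the objective, we replace the factor $(1-\gamma)^2$ by $(1-\gamma)/(1+\gamma)$, which is again optimal for the relaxation. For quadratic programs over the assignment polytope, this raises the guarantee from order $n^{-3}$ to order $(n\ln n)^{-1}$.
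\end{abstract}
\end{frontmatter}

\section{Introduction}

The subject of this paper is the problem
\begin{align}
\min_{x\in\R^n}&\quad f(x)=x^TAx+2b^Tx \tag{ECQP}\\
{\rm s.t.}&\quad \|F^kx+g^k\|^2\le1,\quad k=1,\ldots,m,\nonumber
\end{align}
where the symmetric matrix $A$ may be indefinite and the matrices $F^k$ have arbitrary rank. For $m=1$ this is the trust region subproblem, so we take $m\ge2$. We call $\|g^k\|$ the \emph{offset} of the $k$th constraint and number the constraints by decreasing offset.

\begin{ass}\label{as1}
We have $\|g^k\|\le\gamma_k$ for all $k$, where $1>\gamma_1\ge\cdots\ge\gamma_m\ge0$.
\end{ass}

With $\gamma_k=\|g^k\|$, this says only that the origin is strictly feasible. We write
\[
\gamma:=\gamma_1,\qquad \delta_k:=1-\gamma_k,\qquad \kappa:=\delta_1\delta_2\ge(1-\gamma)^2.
\]
In terms of
\[
B=\begin{bmatrix}A&b\\b^T&0\end{bmatrix},\qquad G^k=[\,F^k\ \ g^k\,],\qquad d=(0,\ldots,0,1)^T\in\R^{n+1},
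\]
the standard semidefinite relaxation is
\begin{align}
\min&\quad B\bullet X \tag{SDP}\\
{\rm s.t.}&\quad (G^k)^TG^k\bullet X\le1,\quad k=1,\ldots,m,\nonumber\\
&\quad dd^T\bullet X=1,\quad X\succeq0.\nonumber
\end{align}

\begin{ass}\label{as2}
The minimum in {\rm(SDP)} is attained.
\end{ass}

This holds whenever the feasible region of (ECQP) is bounded. In that case $dd^T+\sum_k(G^k)^TG^k$ is positive definite, so the feasible set of (SDP) is compact. Writing $v(\cdot)$ for optimal values, we have $\vS\le\vE\le0$.

Tseng \cite{Tseng} rounded (SDP) with ratio $(1-\gamma)^2/(\sqrt m+\gamma)^2$. Hsia, Wang and Xu strengthened this by starting from a solution of low rank.

\begin{thm}[\cite{HWX}]\label{old}
Let $\widetilde r:=\min\{\lceil(\sqrt{8m+17}-3)/2\rceil,\,n+1\}$. If Assumptions \ref{as1} and \ref{as2} hold, one can compute in polynomial time a feasible $x$ with
\begin{equation}\label{oldb}
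f(x)\le\frac{(1-\gamma)^2}{(\sqrt{\widetilde r}+\gamma)^2}\cdot\vS.
\end{equation}
\end{thm}

They asked whether their bounds are tight. The journal version \cite{HWX2} adds a randomized bound of sharp order in $m$. Its exact form was not available to us, so we compare our results with \emph{every} valid bound that depends on $m$ and $\gamma$ alone.

Two special cases were treated earlier. For concentric ellipsoids ($\gamma=0$), Nemirovski, Roos and Terlaky \cite{NRT} obtained a ratio of order $1/\ln m$ and showed that this order is optimal. For $A\preceq0$ and $b=0$, Ye \cite{Ye} obtained an expected ratio equal to $(1-\gamma)^2$ divided by a logarithmic term. That term was reduced in \cite{HWX}.

A second common measure of quality uses the maximum $\overline p$ of $f$ on the feasible region. A feasible $x$ is called \emph{$(1-\rho)$-minimal} if
\[
f(x)\le\rho\,\vE+(1-\rho)\overline p.
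\]
Since $\overline p\ge0$, any ratio of the type (\ref{oldb}) is also a valid $\rho$. Dikin ellipsoids give $\rho=1/m^2$ regardless of the offsets; see Fu, Luo and Ye \cite{FLY} and the corrected, sharp analysis of Zhang and Xia \cite{ZX}.

The rest of the paper proceeds as follows. Section 2 prepares a rounding lemma for concentric ellipsoids. It involves the quantity
\begin{equation}\label{Ldef}
L(r,p):=\min\left\{\left\lceil\frac r2\right\rceil+\left\lfloor\frac r2\right\rfloor\cos\frac\pi p,\ \ 2\ln(2p)\right\}.
\end{equation}
Section 3 contains our main results. Under the hypotheses of Theorem \ref{old}, the ratio in (\ref{oldb}) can be replaced by either of
\[
\frac{\kappa}{L(\widetilde r,m+1)-1+\kappa}\qquad\text{and}\qquad\frac1{8D},
\]
where
\begin{equation}\label{Ddef}
D:=\max\left\{\frac1{\delta_1\delta_2},\ \max_{2\le k\le m}\frac{\ln(k+1)}{\delta_k^2}\right\}.
\end{equation}
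Section 4 constructs a $(1-\rho)$-minimal solution with $\rho$ at least as large as both
\[
\frac{1-\gamma}{1-\gamma+2(1+\gamma)\ln(2m)}\qquad\text{and}\qquad\frac1{21H},
\]
where
\begin{equation}\label{Hdef}
H:=\max_{2\le k\le m}\frac{\ln(k+1)}{\delta_k}.
\end{equation}
These two bounds are linear in $1-\gamma$ and in the $\delta_k$, respectively. In Ye's case they also hold in the stronger sense of (\ref{oldb}).

Section 5 settles the question of tightness. In each pair, the first bound has the optimal leading constant as $m\to\infty$ when all offsets are equal, and the second has the optimal order for every sequence of offsets. Section 6 treats the assignment polytope, and Section 7 concludes.

{\bf Notations.} We write $P\bullet Q={\rm tr}(PQ)$ for symmetric matrices, $P\succeq0$ for positive semidefiniteness, and $\|\cdot\|$ for the Euclidean norm. All our rounding procedures are deterministic. They start from an optimal solution of (SDP). Their running time is counted in real arithmetic, with spectral decompositions and elementary functions allowed.

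\section{Approximation Bounds for the Concentric Case}

Part (a) of the next lemma is a version of the random sign argument of \cite{NRT} that does not involve the ranks of the constraints. Such versions are known (see, e.g., \cite{JN}). We include a proof because we need the constant and the weighted form (c). Part (b) is what makes our bound exact for two ellipsoids.

\begin{lem}\label{round}
Let $p\ge2$, let $Z,Q_1,\ldots,Q_p\succeq0$, and let $C$ be symmetric. Suppose that one of the following holds:
\begin{itemize}
\item[\rm(a)] $Q_k\bullet Z\le1$ for all $k$, and $L=2\ln(2p)$;
\item[\rm(b)] $Q_k\bullet Z\le1$ for all $k$, ${\rm rank}(Z)\le r$ with $r\ge1$, and $L=\lceil r/2\rceil+\lfloor r/2\rfloor\cos(\pi/p)$;
\item[\rm(c)] $Q_k\bullet Z\le\Lambda/\ln(k+1)$ for all $k$, and $L=6\Lambda>0$.
\end{itemize}
Then one can compute in polynomial time a vector $w$ in the range of $Z$ such that
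\[
w^TQ_kw\le1\quad(k=1,\ldots,p),\qquad w^TCw\le\frac{C\bullet Z}{L}.
\]
\end{lem}

\begin{prf}
If $C\bullet Z\ge0$, take $w=0$. Otherwise scale $C$ so that $C\bullet Z=-L$, and put $N(w):=\max_kw^TQ_kw$. It suffices to find $w$ in the range of $Z$ with
\begin{equation}\label{goal}
w^TCw<0,\qquad w^TCw+N(w)\le0,
\end{equation}
because $w/\sqrt{-w^TCw}$ then has the required properties.

\emph{Cases {\rm(a)} and {\rm(c)}.} For $\lambda\ge1$ let $\psi_\lambda(q):=4e^{-\lambda}\cosh\sqrt{\lambda q}$. This function is convex on $q\ge0$, since its power series has nonnegative coefficients. We claim that
\begin{equation}\label{scalar}
q<\lambda-2+\psi_\lambda(q),\qquad q\ge0.
\end{equation}
For $q\le\lambda$, use the tangent at $\lambda$, noting that $\psi_\lambda(\lambda)=2+2e^{-2\lambda}>2$ and $\psi_\lambda'(\lambda)=1-e^{-2\lambda}<1$. For $q\ge\lambda$, use $\psi_\lambda(q)>2e^{\sqrt{\lambda q}-\lambda}$. The last function is convex where $\lambda q\ge1$, and it has value $2$ and slope $1$ at $q=\lambda$. This proves (\ref{scalar}).

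Write $Z=VV^T$. Let $\sigma_k$ be the assumed upper bound on $Q_k\bullet Z$, and let $\lambda_k\ge1$. A spectral decomposition, supplemented by a zero vector if necessary, gives
\[
\sigma_k^{-1}V^TQ_kV=\sum_j\pi_{kj}u_{kj}u_{kj}^T,\qquad \pi_{kj}\ge0,\quad\sum_j\pi_{kj}=1,\quad\|u_{kj}\|\le1.
\]
Apply (\ref{scalar}) to each $q=(u_{kj}^T\xi)^2$ and average over $j$. This yields $N(V\xi)<\Psi(\xi)$ for all $\xi$, where
\[
\Psi(\xi):=\max_k\sigma_k(\lambda_k-2)+4\sum_k\sigma_ke^{-\lambda_k}\sum_j\pi_{kj}\cosh\big(\sqrt{\lambda_k}\,u_{kj}^T\xi\big).
\]
Let the entries of $\xi$ be independent uniform signs. Then
\begin{equation}\label{prod}
E\cosh\Big(a+\sum_ib_i\xi_i\Big)=\cosh a\prod_i\cosh b_i
\end{equation}
for all real $a$ and $b_i$. As $\cosh s\le e^{s^2/2}$, it follows that
\[
E\Psi(\xi)\le\max_k\sigma_k(\lambda_k-2)+4\sum_k\sigma_ke^{-\lambda_k/2}.
\]
In case (a), choose $\lambda_k=2\ln(2p)$; the right side equals $L$. In case (c), choose $\lambda_k=2+4\ln(k+1)$; the right side is at most
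\[
4\Lambda+\frac{4\Lambda}{e\ln2}\Big(\frac{\pi^2}6-1\Big)<6\Lambda=L.
\]
In both cases $\xi^TV^TCV\xi+\Psi(\xi)$ has nonpositive expectation. Its conditional expectations are explicit by (\ref{prod}), so we can fix the signs one at a time without increasing the expectation. The resulting $w=V\xi$ satisfies $w^TCw+N(w)<0$, which implies (\ref{goal}).

\emph{Case {\rm(b)}.} We construct a decomposition
\begin{equation}\label{dec}
Z=\sum_jw_jw_j^T,\qquad\sum_jN(w_j)\le L.
\end{equation}
This is enough. Indeed, the terms $w_j^TCw_j+N(w_j)$ then have a nonpositive sum. Those with $w_j^TCw_j\ge0$ are nonnegative, and at least one index has $w_j^TCw_j<0$. Hence some $w_j$ satisfies (\ref{goal}).

Write $Z=\sum_{i=1}^rv_iv_i^T$ and group the $v_i$ in pairs. An unpaired vector has $N(v_i)\le1$. So it suffices to decompose $VV^T$ at cost at most $1+\cos(\pi/p)$, where the two columns of $V$ form a pair.

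Each $2\times2$ matrix $M^k=V^TQ_kV$ is positive semidefinite with trace at most one. Therefore $c_k:=(M^k_{11}-M^k_{22},\,2M^k_{12})^T$ lies in the unit disk. For $y=(\cos\phi,\sin\phi)^T$ and $z=(\cos2\phi,\sin2\phi)^T$ we have
\begin{equation}\label{angle}
2y^TM^ky\le1+c_k^Tz,\qquad
2yy^T=I+\begin{bmatrix}\cos2\phi&\sin2\phi\\ \sin2\phi&-\cos2\phi\end{bmatrix}.
\end{equation}
Let $\Pi$ be the convex hull of $c_1,\ldots,c_p$, and suppose first that it has an interior. Take a largest disk in $\Pi$, with center $\zeta$ and radius $\varrho$. Finding it is a linear program. Its optimality conditions provide outer unit normals $z_j$ of sides touching the disk, and weights $\pi_j\ge0$, such that
\begin{equation}\label{disk}
\sum_j\pi_j=1,\qquad\sum_j\pi_jz_j=0,\qquad\max_kc_k^Tz_j=\zeta^Tz_j+\varrho.
\end{equation}
Let $\Pi$ have $q\le p$ vertices. Regular $q$-gons have the least area among convex $q$-gons containing a given disk, and the greatest area among those contained in a given disk \cite{FT}. Thus
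\[
q\varrho^2\tan(\pi/q)\le{\rm area}(\Pi)\le q\sin(\pi/q)\cos(\pi/q),
\]
and so $\varrho\le\cos(\pi/p)$. If $\Pi$ lies in a line, then (\ref{disk}) holds with $\varrho=0$, any $\zeta\in\Pi$, and the two unit normals of that line.

Let $y_j$ correspond to $z_j$ as in (\ref{angle}), and put $w_j=\sqrt{2\pi_j}\,Vy_j$. By (\ref{angle}) and (\ref{disk}), $\sum_jw_jw_j^T=VV^T$ and $\sum_jN(w_j)\le1+\varrho$. This proves (\ref{dec}).
\end{prf}

\section{Sharper Approximation Bounds for the General Case}

As in \cite{HWX}, we rely on the following rank reduction.

\begin{thm}[\cite{Beck,Pataki}]\label{rank}
Under Assumption \ref{as2}, an optimal solution of {\rm(SDP)} can be converted in polynomial time into an optimal solution $X^*$ of rank at most $\widetilde r$.
\end{thm}

Fix such an $X^*$. Following Tseng \cite{Tseng}, we restore feasibility along a line through the origin. The difference is that we use two steps of unequal length, one in each direction. Only the product of the two lengths enters the bound, and this product is large when a single constraint limits both steps.

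\begin{lem}\label{line}
Let $w=(u^T,t)^T$ satisfy $|t|\le1$ and $\|G^kw\|\le1$ for all $k$. Then one can compute a feasible multiple $x$ of $u$ such that
\[
f(x)\le\frac{\kappa}{1-(1-\kappa)t^2}\cdot w^TBw.
\]
\end{lem}

\begin{prf}
Replacing $w$ by $-w$ if necessary, we assume $t\ge0$. If $t=1$, take $x=u$. Now let $t<1$, and consider the convex conditions
\begin{equation}\label{cone}
\|g^k+sG^kw\|\le1+st
\end{equation}
on $s\in\R$. By the triangle inequality, the $k$th condition holds on the interval $I_k:=[-\delta_k/(1+t),\ \delta_k/(1-t)]$. Note that $I_1\subseteq I_2\subseteq\cdots\subseteq I_m$. Let $[-\beta,\alpha]$ be the set of $s\in I_2$ that satisfy (\ref{cone}) for $k=1$. It contains $I_1$, and all $m$ conditions hold on it. We claim that
\begin{equation}\label{ab}
\alpha\beta\ge\kappa/(1-t^2).
\end{equation}
If $\alpha$ or $-\beta$ is an endpoint of $I_2$, this follows from $I_1\subseteq[-\beta,\alpha]$. Otherwise both are roots of the polynomial $\|g^1+sG^1w\|^2-(1+st)^2$. Comparing its constant and leading coefficients gives
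\[
(1-t^2)\alpha\beta\ge(\|G^1w\|^2-t^2)\alpha\beta=1-\|g^1\|^2\ge\delta_1\ge\kappa.
\]
This proves (\ref{ab}). Decrease $\alpha$ until equality holds there.

Since $\beta t<1$, the points $x_+=\alpha u/(1+\alpha t)$ and $x_-=-\beta u/(1-\beta t)$ are well defined. They are feasible by (\ref{cone}). Consider the identity
\[
\beta(d+\alpha w)(d+\alpha w)^T+\alpha(d-\beta w)(d-\beta w)^T=(\alpha+\beta)(dd^T+\alpha\beta ww^T),
\]
and take its inner products with $B$ and with $dd^T$. They show that the average of $f(x_+)$ and $f(x_-)$, with weights proportional to $\beta(1+\alpha t)^2$ and $\alpha(1-\beta t)^2$, equals
\[
\frac{\alpha\beta\,w^TBw}{1+\alpha\beta t^2}=\frac{\kappa\,w^TBw}{1-(1-\kappa)t^2}.
\]
We take $x$ to be the better of $x_+$ and $x_-$.
\end{prf}

The two lemmas combine to give our first main result.

\begin{thm}\label{main}
If Assumptions \ref{as1} and \ref{as2} hold, one can compute in polynomial time a feasible $x$ with
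\begin{equation}\label{new}
f(x)\le\frac{\kappa}{L-1+\kappa}\cdot\vS,
\end{equation}
where $\kappa=(1-\gamma_1)(1-\gamma_2)$ and $L=L(\widetilde r,m+1)$ is given by (\ref{Ldef}).
\end{thm}

\begin{prf}
Put $\nu=\vS/(L-1+\kappa)$ and $C=B+\nu(1-\kappa)dd^T$, so that $C\bullet X^*=\nu L$. Apply Lemma \ref{round}(a) or (b) with $Z=X^*$, $Q_k=(G^k)^TG^k$ for $k\le m$, and $Q_{m+1}=dd^T$. We obtain $w=(u^T,t)^T$ that satisfies the hypotheses of Lemma \ref{line} and $w^TCw\le\nu$. The last inequality reads
\[
w^TBw\le\nu\big(1-(1-\kappa)t^2\big).
\]
Lemma \ref{line} now gives a feasible $x$ with $f(x)\le\kappa\nu$.
\end{prf}

The ratio in (\ref{new}) is strictly larger than the one in (\ref{oldb}) for all $m\ge2$, $n\ge1$ and $\gamma\in[0,1)$. This follows from $\kappa\ge(1-\gamma)^2$, $1\le L<\widetilde r$, and
\[
(\sqrt{\widetilde r}+\gamma)^2=\widetilde r-1+(1-\gamma)^2+2\gamma(\sqrt{\widetilde r}+1).
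\]
For example, when $m=2$ we have $L=3/2$. The ratio then rises from $1/2$ to $2/3$ at $\gamma=0$, and from about $0.068$ to $1/3$ at $\gamma_1=\gamma_2=1/2$.

Our second main result uses all the offsets. Write
\[
X^*=\begin{bmatrix}\Sigma+\mu\mu^T&\mu\\ \mu^T&1\end{bmatrix},\qquad h^k:=F^k\mu+g^k,\qquad s_k:=1-\|h^k\|^2.
\]
Then $\Sigma\succeq0$, ${\rm rank}(\Sigma)\le\widetilde r-1$, and
\begin{equation}\label{mom}
\vS=f(\mu)+A\bullet\Sigma,\qquad 0\le(F^k)^TF^k\bullet\Sigma\le s_k\le1.
\end{equation}
In particular, $\mu$ is feasible. For any $a\in\R^n$ we can split
\begin{equation}\label{split}
\Sigma=zz^T+\Sigma',\qquad\Sigma'\succeq0,\qquad\Sigma'a=0,\qquad a^Tz\le0,
\end{equation}
by taking $z=-\Sigma a/\sqrt{a^T\Sigma a}$, or $z=0$ if $\Sigma a=0$.

\begin{thm}\label{profile}
If Assumptions \ref{as1} and \ref{as2} hold, one can compute in polynomial time a feasible $x$ with
\[
f(x)\le\frac1{8D}\cdot\vS,
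\]
where $D$ is given by (\ref{Ddef}).
\end{thm}

\begin{prf}
Use (\ref{split}) with $a=(F^1)^Tg^1$. By (\ref{mom}), $\|F^kz\|\le1$ for all $k$. Lemma \ref{line} with $w=(z^T,0)^T$ therefore gives a feasible $x'$ with $f(x')\le\kappa z^TAz$.

Next let $Q_1=(F^1)^TF^1/\delta_1$ and $Q_k=(F^k)^TF^k/\delta_k^2$ for $k\ge2$. By (\ref{mom}) and (\ref{Ddef}), $Q_k\bullet\Sigma'\le D/\ln(k+1)$ for all $k$. Lemma \ref{round}(c) gives $y$ in the range of $\Sigma'$ with
\[
y^TAy\le\frac{A\bullet\Sigma'}{6D},\qquad\|F^1y\|^2\le\delta_1,\qquad\|F^ky\|\le\delta_k\quad(k\ge2).
\]
The points $\pm y$ satisfy the constraints $k\ge2$ by the triangle inequality. They also satisfy the first one, because $a^Ty=0$ gives $\|g^1\pm F^1y\|^2\le\gamma_1^2+\delta_1\le1$. Moreover, $\min\{f(y),f(-y)\}\le y^TAy$.

Let $x$ be the best of the points $0,\mu,x',y,-y$. Since $f(x)\le0$ and $1\le1/\kappa\le D$, we obtain
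\[
\vS=f(\mu)+z^TAz+A\bullet\Sigma'\ge\Big(1+\frac1\kappa+6D\Big)f(x)\ge8Df(x).
\]
\end{prf}

To illustrate the gain, suppose that only one offset exceeds $1/2$. Then $D=O\big((1-\gamma)^{-1}+\ln m\big)$. In contrast, Theorem \ref{tight} below shows that every bound in terms of $m$ and $\gamma$ alone loses a factor of order at least $(1-\gamma)^{-2}\ln m$.

\section{Approximation Bounds with a Computed Reference Point}

The preceding bounds measure progress from the origin. We now let the algorithm choose the feasible point from which progress is measured. This removes one power of $1-\gamma$, although the relaxation stays the same.

\begin{thm}\label{free}
If Assumptions \ref{as1} and \ref{as2} hold, one can compute in polynomial time feasible points $x^0$ and $x$ such that
\begin{equation}\label{freeb}
f(x)-f(x^0)\le\rho\,\big(\vS-f(x^0)\big),
\end{equation}
where $H$ is given by (\ref{Hdef}) and
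\[
\rho=\max\left\{\frac{\omega}{\omega+L'},\ \frac1{21H}\right\},\qquad\omega=\frac{1-\gamma}{1+\gamma},\qquad L'=L(\widetilde r-1,m).
\]
In particular, $x$ is $(1-\rho)$-minimal when the feasible region is bounded.
\end{thm}

\begin{prf}
We build a set $S$ of at most nine feasible points, one of which is $\mu$. Let $x$ and $x^0$ minimize and maximize $f$ on $S$, and put $\Delta=f(x^0)-f(x)$. By (\ref{mom}),
\begin{equation}\label{acc}
f(x^0)-\vS\le\Delta-A\bullet\Sigma.
\end{equation}
Whenever $c$ and $c\pm y$ belong to $S$, we also have
\begin{equation}\label{second}
y^TAy=\tfrac12\big(f(c+y)+f(c-y)\big)-f(c)\ge-\Delta.
\end{equation}
Let $P_k=(F^k)^TF^k/s_k$ if $s_k>0$, and $P_k=0$ otherwise. Then $P_k\bullet\Sigma\le1$. If $s_k=0$, then $F^k\Sigma=0$ by (\ref{mom}). Hence $\|F^ky\|^2=s_k\,y^TP_ky$ for every $k$ and every $y$ in the range of $\Sigma$.

\emph{The first bound.} Lemma \ref{round}(a) or (b), applied with $Z=\omega\Sigma$ and $Q_k=P_k$, gives $y$ with
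\[
\|F^ky\|^2\le\omega s_k\quad(k=1,\ldots,m),\qquad y^TAy\le\frac{\omega}{L'}\,A\bullet\Sigma.
\]
Put $\tau=\gamma/(1+\gamma)$ and $c=\tau\mu$. Then $F^kc+g^k=(1-\tau)g^k+\tau h^k$ and $(1-\tau)\gamma=\tau$. By the Cauchy--Schwarz inequality,
\[
\|F^k(c\pm y)+g^k\|\le\tau+\tau\|h^k\|+\sqrt\omega\sqrt{1-\|h^k\|^2}\le\tau+\sqrt{\tau^2+\omega}=1.
\]
We add $c$ and $c\pm y$ to $S$. By (\ref{second}), $-A\bullet\Sigma\le L'\Delta/\omega$. Hence (\ref{acc}) gives
\begin{equation}\label{b1}
f(x^0)-\vS\le(1+L'/\omega)\Delta.
\end{equation}

\emph{The second bound.} Put $c'=\mu/2$ and $a=(F^1)^T(F^1c'+g^1)$. By convexity, $\|F^1c'+g^1\|^2\le1-s_1/2$. For $k\ge2$ we have
\[
1-\|F^kc'+g^k\|\ge\frac{(1-\|h^k\|)+\delta_k}2\ge\sqrt{(1-\|h^k\|)\delta_k}\ge\sqrt{s_k\delta_k/2}.
\]
Consequently, $c'+u$ is feasible whenever
\begin{equation}\label{suff}
a^Tu\le0,\qquad\|F^1u\|^2\le s_1/2,\qquad\|F^ku\|^2\le s_k\delta_k/2\quad(k\ge2).
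\end{equation}
Use (\ref{split}) with this $a$. The vector $u=\sqrt{\delta_2/2}\,z$ satisfies (\ref{suff}), so we may add $c'$, $c'+u/2$ and $c'+u$ to $S$. Then (\ref{second}), with step $u/2$, gives $-z^TAz\le8\Delta/\delta_2$.

Now apply Lemma \ref{round}(c) with $Z=\Sigma'$, $Q_1=2P_1$, $Q_k=2P_k/\delta_k$ for $k\ge2$, and $\Lambda=2H$. It gives $y'$ such that both $y'$ and $-y'$ satisfy (\ref{suff}), and $y'^TAy'\le A\bullet\Sigma'/(12H)$. After adding $c'\pm y'$ to $S$, we get $-A\bullet\Sigma'\le12H\Delta$. Since $1\le1/\delta_2\le H$, (\ref{acc}) yields
\begin{equation}\label{b2}
f(x^0)-\vS\le(1+8/\delta_2+12H)\Delta\le21H\Delta.
\end{equation}

Inequalities (\ref{b1}) and (\ref{b2}) prove (\ref{freeb}). The last assertion follows from $f(x^0)\le\overline p$ and $\vS\le\vE$.
\end{prf}

Note that $H$ does not involve the largest offset. If $A\preceq0$ and $b=0$, then $f(x^0)\le0$ and the reference point can be dropped. This replaces the factor $(1-\gamma)^2$ in the bounds of \cite{Ye,HWX} for this case by a linear one.

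\begin{cor}\label{concave}
If in addition $A\preceq0$ and $b=0$, the point $x$ of Theorem \ref{free} satisfies
\[
f(x)\le\rho\cdot\vS\le\frac{1-\gamma}{1-\gamma+2(1+\gamma)\ln(2m)}\cdot\vS.
\]
\end{cor}

\section{Tightness of the Approximation Bounds}

Fix $\gamma_1,\ldots,\gamma_m$. Consider all instances, in all dimensions, that satisfy Assumption \ref{as1}, have a bounded feasible region, and have $\vS<0$. Over this class define
\[
\rho^*:=\inf\frac{\vE}{\vS},\qquad\rho^\circ:=\inf\frac{\overline p-\vE}{\overline p-\vS}.
\]
No ratio of the type (\ref{new}) can exceed $\rho^*$, and no ratio of the type (\ref{freeb}) can exceed $\rho^\circ$.

Our examples use a polytope that approximates a ball, an idea that goes back to \cite{NRT} in the concentric case. The following estimate is standard.

\begin{lem}\label{net}
For all large $m$ there are $n$, $\theta>0$ and $a_1,\ldots,a_m\in\R^n$ such that
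\begin{equation}\label{cover}
\|a_k\|\le1\ \text{ for all }k,\qquad\max_ka_k^Tx\ge\theta\|x\|\ \text{ for all }x,
\end{equation}
and $T_m:=n\theta^2\ge(2-o(1))\ln m$.
\end{lem}

\begin{prf}
Fix $\eta\in(0,1)$, and put $n=\lceil\ln^2m\rceil$ and $R=\sqrt{2(1-\eta)\ln m}$. Take independent standard Gaussian vectors $\xi^1,\ldots,\xi^m\in\R^n$. The probability that some $\|\xi^k\|$ exceeds $(1+\eta)\sqrt n$ is at most $me^{-\eta^2n/2}$, which tends to zero.

Take a $(1/n)$-net of the unit sphere with at most $(3n)^n$ points. A standard normal variable exceeds $R$ with probability $m^{-1+\eta-o(1)}$. So the probability that some net point $x$ has $\max_kx^T\xi^k\le R$ is at most $(3n)^n\exp(-m^{\eta-o(1)})$, which also tends to zero.

For an outcome that avoids both events, the vectors $a_k=\xi^k/((1+\eta)\sqrt n)$ satisfy (\ref{cover}) with $\theta=R/((1+\eta)\sqrt n)-1/n$. Hence
\[
n\theta^2=(1-o(1))\frac{2(1-\eta)}{(1+\eta)^2}\ln m.
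\]
The lemma follows by letting $\eta$ tend to zero slowly.
\end{prf}

\begin{thm}\label{tight}
\begin{itemize}
\item[\rm(i)] If $m=2$, then $\rho^*=2\kappa/(1+2\kappa)$ for all $\gamma_1,\gamma_2$.
\item[\rm(ii)] If $\gamma_1=\cdots=\gamma_m=\gamma$, then as $m\to\infty$, uniformly in $\gamma\in[0,1)$,
\[
\rho^*=(1+o(1))\frac{(1-\gamma)^2}{2\ln m},\qquad\rho^\circ=(1+o(1))\frac{1-\gamma}{2(1+\gamma)\ln m}.
\]
\item[\rm(iii)] There is an absolute constant $c_0$ such that, for all $m\ge2$ and all offsets,
\[
\frac1{8D}\le\rho^*\le\frac{c_0}D,\qquad\frac1{21H}\le\rho^\circ\le\frac{c_0}H.
\]
\end{itemize}
\end{thm}

\begin{prf}
All the lower bounds follow from Theorems \ref{main}, \ref{profile} and \ref{free}. We prove the upper bounds.

(i) Minimize $f(x)=(x_1+\delta_1)(x_2+\delta_2)-\kappa$ subject to $|x_k-\gamma_k|\le1$ for $k=1,2$. Then $\vE=-\kappa$. In the variables $z_k=x_k-\gamma_k$, the objective is $(1+z_1)(1+z_2)-\kappa$ and the constraints are $z_k^2\le1$. Give $(z_1,z_2,1)$ the moment matrix with diagonal entries $1$ and off-diagonal entries $-1/2$. This matrix is positive semidefinite, so it defines a feasible point of (SDP), whose value is $-1/2-\kappa$. Thus $\rho^*\le\kappa/(\kappa+1/2)$.

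(ii) Take $a_k$, $\theta$ and $T_m>1$ from Lemma \ref{net}. Put $\delta=1-\gamma$, and let $e_1$ be the first unit vector of $\R^n$. Consider
\begin{align*}
\min&\quad f(x)=(\delta+\gamma x_1)^2-\theta^2\|x\|^2-\delta^2\\
{\rm s.t.}&\quad|(a_k-\gamma e_1)^Tx+\gamma|\le1,\quad k=1,\ldots,m.
\end{align*}
The feasible region is bounded. Indeed, if $a_k^Tx=\gamma x_1$ for all $k$, then (\ref{cover}) applied to $\pm x$ gives $\pm\gamma x_1\ge\theta\|x\|$, so $x=0$.

Every feasible $x$ satisfies $\theta\|x\|\le\max_ka_k^Tx\le\delta+\gamma x_1$. Hence $\vE\ge-\delta^2$. On the other hand, let $V=[\,I\ \ e_1\,]^T$ and $X=VV^T$. Since $G^kV=a_k^T$, this $X$ is feasible for (SDP), and $B\bullet X=1-T_m-\delta^2$. Therefore
\begin{equation}\label{ex1}
\rho^*\le\frac{(1-\gamma)^2}{T_m-1+(1-\gamma)^2}.
\end{equation}

Next, minimize $f(x)=-\theta^2\|x\|^2$ subject to $|a_k^Tx+\gamma|\le1$ for all $k$. Feasible points have $\theta\|x\|\le\delta$, so $\vE\ge-\delta^2$, and clearly $\overline p=0$. The matrix $X={\rm diag}((1-\gamma^2)I,1)$ is feasible for (SDP) and has value $-(1-\gamma^2)T_m$. Therefore
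\begin{equation}\label{ex2}
\rho^\circ\le\frac{1-\gamma}{(1+\gamma)T_m}.
\end{equation}
Since $T_m$ does not depend on $\gamma$, this proves (ii).

(iii) Choose an absolute constant $k_0\ge3$ such that $T_k-1\ge\ln(k+1)$ for all $k\ge k_0$. An instance with $k\le m$ constraints, all of offset $\gamma_k$, belongs to our class once we append $m-k$ constraints with zero data. For $k_0\le k\le m$, (\ref{ex1}) and (\ref{ex2}) thus give
\[
\rho^*\le\delta_k^2/\ln(k+1),\qquad\rho^\circ\le\delta_k/\ln(k+1).
\]
In the same way, the example in (i) gives $\rho^*\le2\delta_1\delta_2\le2\delta_k^2$ for every $k\ge2$. The second example in (ii), with $n=\theta=1$, $a_1=1$, $a_2=-1$ and offset $\gamma_2$, gives $\rho^\circ\le\delta_2\le\delta_k$ for every $k\ge2$. These estimates cover the remaining terms of $D$ and $H$, and we may take $c_0=2\ln k_0$.
\end{prf}

The instance behind (\ref{ex2}) has $A\preceq0$ and $b=0$, so Corollary \ref{concave} also has the optimal leading constant.

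One might hope to obtain the linear dependence of Theorem \ref{free} at the origin by using a stronger relaxation. The next result excludes this.

\begin{prop}
Fix $\eta\in(0,2)$ and $c>0$. Unless {\rm P}$=${\rm NP}, no polynomial-time algorithm finds a feasible $x$ with
\[
f(x)\le(1-\gamma)^{2-\eta}m^{-c}\cdot\vE
\]
for all rational instances satisfying Assumptions \ref{as1} and \ref{as2}.
\end{prop}

\begin{prf}
It is NP-complete to decide whether a graph on $\ell$ vertices has a cut with at least $K$ edges, where $1\le K\le\ell^2$ \cite{GJS}. Let $q(y)=\frac14\sum(y_i-y_j)^2$, the sum being over the edges. The maximum of $q$ on $[-1,1]^\ell$ is the size of a largest cut.

Put $m=2\ell$. Choose $\delta=2^{-j}$, with $1\le j=O(\ln m)$, such that $\delta^\eta<1/(4K^2m^c)$. With $\gamma=1-\delta$, consider
\[
\min\ (K-\tfrac12)t^2-q(y)\quad{\rm s.t.}\quad|\pm y_i+\gamma(1-t)|\le1,\quad i=1,\ldots,\ell.
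\]
The constraints say that $\|y\|_\infty\le1-\gamma|1-t|$. So the feasible region is bounded, and $\|y\|_\infty\le\delta+|t|$ on it.

If no cut has $K$ edges, every feasible point has value at least
\[
(K-\tfrac12)t^2-(K-1)(\delta+|t|)^2\ge-\big(2(K-1)^2+K-1\big)\delta^2\ge-2K^2\delta^2.
\]
If some cut has at least $K$ edges, taking $t=1$ shows that $\vE\le-1/2$. The algorithm then returns a value at most $-\frac12\delta^{2-\eta}m^{-c}<-2K^2\delta^2$. Hence it decides the cut problem.
\end{prf}

\section{Application to quadratic programs over the assignment polytope}

For $n\ge2$, let (ASQP) be the problem of minimizing a quadratic function over the doubly stochastic $n\times n$ matrices. Fu, Luo and Ye \cite{FLY} found a $(1-\rho)$-minimal solution with $\rho=1/(2n^3)$. In \cite{HWX} this was improved to $\rho\sim2\sqrt2/n^3$.

We use the formulation of \cite{Ye,HWX}. View the matrix as a vector $x\in\R^{n^2}$ and write $x=\frac1n{\bf 1}+Ny$, where the columns of $N$ form a basis of the matrices with zero row and column sums. If $N_i$ denotes the $i$th row of $N$, the bounds $0\le x_i\le1$ become
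\[
\Big|2N_iy+\frac2n-1\Big|\le1,\qquad i=1,\ldots,n^2.
\]

\begin{cor}
A $(1-\rho)$-minimal solution of {\rm(ASQP)} with
\[
\rho=\frac1{1+2(n-1)\ln(2n^2)}
\]
can be computed in polynomial time.
\end{cor}

\begin{prf}
After a constant is subtracted from the objective, the problem in $y$ is an instance of (ECQP). It has a bounded feasible region, $m=n^2$ and $\gamma=1-2/n$. Theorem \ref{free} applies with $\omega=1/(n-1)$ and $L'\le2\ln(2n^2)$.
\end{prf}

This improves the guarantee of \cite{HWX} by a factor of order $n^2/\ln n$. By Theorem \ref{tight}(ii), a bound of the type (\ref{oldb}) that depends only on $m$ and $\gamma$ cannot give more than $O(1/(n^2\ln n))$ for this formulation. The corollary exceeds that limit by a factor of order $n$.

\section{Conclusion}

We have determined the worst-case ratio of the semidefinite relaxation of (ECQP) exactly for two ellipsoids, asymptotically for many ellipsoids of equal offset, and up to an absolute constant in general. The loss is quadratic in $1-\gamma$ when progress is measured from the origin, and no polynomial-time method lowers this exponent unless P$=$NP. The loss becomes linear when the algorithm chooses the reference point. The exact ratio for fixed $m\ge3$ remains open.

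\end{document}
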